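# Minimum Norm Multipliers and Paths of Optimal Sensitivity: A Characterization of Analytic Semialgebraic Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the constraints of a nonconvex problem can be relaxed along a path that improves the cost at the best possible rate at every instant. We treat semialgebraic problems with a compact abstract constraint set, and measure perturbations by a semialgebraic norm that is analytic away from the origin. The answer depends on the norm, and we give a necessary and sufficient condition on its Hessian. If the condition holds, such a path starts from every feasible perturbation that is not locally optimal. No constraint qualification is needed, and the path is steered by Lagrange multipliers of minimum dual norm. If the condition fails, some equality constrained problem has no such path, even in an almost everywhere sense. For this class of norms, the same condition decides whether all lower semicontinuous semialgebraic functions have steepest descent curves.

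## 1. INTRODUCTION

This paper deals with the family of problems

$$\begin{aligned}&\text{minimize}\quad f(x)\\ &\text{subject to}\quad x\in X,\qquad g_j(x)\le u_j\ \ (j\in I),\qquad g_j(x)=u_j\ \ (j\notin I),\end{aligned}\tag{$P_u$}$$

where $u\in\Re^r$ and $I\subset\{1,\dots,r\}$. Throughout, $X\subset\Re^n$ is compact and semialgebraic, and $f$ and $g=(g_1,\dots,g_r)$ are continuously differentiable and semialgebraic. The optimal value $p(u)$, called the *perturbation function*, is then lower semicontinuous and semialgebraic.

A prime stands for transposition, a dot for differentiation along a curve, and $|\cdot|$ for the Euclidean norm. Perturbations are measured by a norm $\|\cdot\|$ on $\Re^r$, and multipliers by its dual $\|\cdot\|_*$. With $T_X(x)$ denoting the tangent cone, a vector $\mu$ is a *Lagrange multiplier* at a solution $x$ of $(P_u)$ if

$$\Big(\nabla f(x)+\sum_{j=1}^r\mu_j\nabla g_j(x)\Big)'d\ge0,\qquad\forall\,d\in T_X(x),\tag{1.1}$$

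$$\mu_j\ge0,\qquad\mu_j\big(g_j(x)-u_j\big)=0,\qquad\forall\,j\in I.\tag{1.2}$$

For any function $p$ that is finite at $u$, the best rate of improvement at $u$ is the *slope*

$$\sigma(u)=\limsup_{w\to u}\frac{\big(p(u)-p(w)\big)^+}{\|w-u\|}.$$

An *optimal path* is a continuously differentiable curve $u:[0,T]\to\Re^r$, $T>0$, such that $\|\dot u\|=1$, $p\circ u$ is continuous, and

$$\lim_{\epsilon\downarrow0}\frac{p(u(s))-p(u(s+\epsilon))}{\epsilon}=\sigma(u(s)),\qquad\forall\,s\in[0,T).\tag{1.3}$$

A weaker notion is that of a *steepest descent curve* [DIL15]. This is a 1-Lipschitz curve along which $p$ is nonincreasing, with derivative at most $-\sigma(u(s))$ for almost every $s$.

We call a norm *admissible* if it is semialgebraic and is real-analytic away from $0$. An example is any norm whose unit ball is a level set of a convex polynomial. We put

$$\Psi(v)=\tfrac12\|v\|^2,\qquad H(v)=\nabla^2\Psi(v).$$

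An admissible norm is *untwisted* if, whenever $\|v^k\|=1$, $H(v^k)$ is nonsingular, $H(v^k)d^k=\lambda^kd^k$, $|d^k|=1$, and $d^k\to d$, we have

$$\frac{d'H(v^k)d}{\lambda^k}\to1.\tag{1.4}$$

Otherwise it is *twisted*. Condition (1.4) says that eigenvalues can be computed, with vanishing relative error, from the limiting eigenvectors. It can fail only near points where a principal curvature of the unit sphere vanishes.

Our main results are the following two propositions, which are proved in Section 2.

**Proposition 1.1:** For an admissible norm on $\Re^r$, the following are equivalent.

(i) The norm is untwisted.

(ii) Every lower semicontinuous semialgebraic function $p:\Re^r\to(-\infty,\infty]$ has an optimal path from every point where it is finite and does not have a local minimum.

(iii) For every family $(P_u)$ with $r$ constraints and $(P_0)$ feasible, the perturbation function has a steepest descent curve from $0$.

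(iv) Every Lipschitz semialgebraic function $p:\Re^r\to\Re$ has a steepest descent curve from every point.

**Proposition 1.2:** Let the norm be admissible and untwisted. Let $(P_0)$ be feasible, and assume that $0$ is not a local minimum of the perturbation function. Then there are an optimal path with $u(0)=0$, and vectors $\mu(s)\ne0$, such that for every $s\in(0,T]$:

(a) At every optimal solution of $(P_{u(s)})$, the vector $\mu(s)$ is the unique Lagrange multiplier of minimum dual norm.

(b) $\mu(s)'\dot u(s)=\|\mu(s)\|_*=\sigma(u(s))$.

(c) $p(u(s)+w)\ge p(u(s))-\mu(s)'w-O(|w|^2)$ as $w\to0$.

Moreover, $\|\mu(s)\|_*\to\sigma(0)$ as $s\downarrow0$.

Our starting point is the work of Bertsekas [Ber04], which builds on [BeO02] and uses inequality constraints and the Euclidean norm. It bounds the cost improvement near a local minimum $x^*$ by $|\mu^*|$ times the constraint violation, plus a term $o(|x-x^*|)$, where $\mu^*$ is the multiplier of minimum norm. If $T_X(x^*)$ is convex and $\mu^*\neq0$, the bound is attained along a sequence. Proposition 1.2 replaces the sequence by a path, and the error term by one that is quadratic in the perturbation. It needs no convexity of tangent cones, and the existence of multipliers is part of its conclusion.

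The general existence theory for descent curves, in normed and metric spaces, is due to De Giorgi, Marino, and Tosques [DMT80], Ambrosio, Gigli, and Savaré [AGS08], and Drusvyatskiy, Ioffe, and Lewis [DIL15]. It guarantees descent at the rate given by the lower semicontinuous envelope of $\sigma$, which can be strictly smaller than $\sigma$. For the slope itself, existence is known from almost every point for locally Lipschitz quasiconvex functions [DaS23], and it can fail on irregular sets [HBD21].

Remark 3.8 of [DIL15] conjectures that a particular projection scheme gives true steepest descent curves for semialgebraic functions. We do not analyze that scheme. Our concern is the role of the norm, which is invisible in the Euclidean case, where Eq. (1.4) is automatic. Proposition 1.1 shows that for a twisted norm no construction can succeed, although such a norm is semialgebraic, analytic, and strictly convex.

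The proof is related to the construction of separatrices for analytic gradients by Moussu [Mou97], and on singular surfaces by Grandjean and Sanz [GrS11]. The obstruction is a spiraling effect, akin to the one that Grandjean [Gra12] found for degenerate Riemannian metrics. Here it is produced by a single translation invariant norm.

**Example 1.1:**

Minimize $-x^2$ over $X=[-1,1]$ subject to $x^2\le u$. At $u=0$ every $\mu\ge0$ is a multiplier, so $\mu^*=0$. However, $p(u)=-u$ on $[0,1]$, so $\sigma(0)=1$. Along the optimal path $u(s)=s$ we have $\mu(s)=1$. Thus the true rate is the limit in Prop. 1.2, and it can differ from $|\mu^*|$.

**Example 1.2:**

An admissible norm is untwisted if $H$ is everywhere positive definite, since the $\lambda^k$ in Eq. (1.4) are then bounded away from $0$. We will see that every admissible norm on $\Re^2$ is untwisted. So is every norm with unit ball

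$$\{u\mid u_1^{m_1}+\dots+u_r^{m_r}\le1\},\qquad m_1,\dots,m_r\ \text{positive even integers}.\tag{1.5}$$

This includes the $\ell_m$ norms with $m$ even.

**Example 1.3:**

We will also see that the norm on $\Re^3$ with unit ball

$$\{u\mid u_1^2+(u_2^2+u_3^4)^2\le1\}$$

is twisted. If the cross term $2u_2^2u_3^4$ is deleted, the ball takes the form (1.5), and optimal paths exist.

For each twisted norm, our counterexample to (iii) has linear $f$ and $g$, a convex tangent cone at the solution, and a minimum norm multiplier of dual norm $\sigma(0)=1$. The first order theory at the starting point therefore gives no warning of the failure.

We do not classify nonanalytic norms, but polyhedral ones such as $\ell_1$ and $\ell_\infty$ are easily handled. Let $p$ be as in (ii), with starting point $0$, and let $u(s)$ be a semialgebraic minimizer of $p$ over $\|u\|\le s$. For each facet $\{a'u=1\}$ of the unit ball, $s-a'u(s)$ is nonnegative and tends to $0$, so it is nondecreasing for small $s$. Thus $u(\cdot)$ is 1-Lipschitz, and by the triangle inequality it is a steepest descent curve.

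## 2. PROOF

For an untwisted norm, we first solve the steepest descent equation in a field of formal series, and then pass to a real curve. The counterexample for twisted norms comes last.

Let $K$ be the field of formal series $\sum c_\gamma t^\gamma$ with real coefficients and a well-ordered set of real exponents. Let $K_0$ be the subfield with rational exponents. Both fields are real closed, with $t$ positive and infinitesimal, and both are closed under termwise differentiation.

The least exponent of a series $x$ is denoted by $\operatorname{ord}x$. We write $x=O(y)$ if $\operatorname{ord}x\ge\operatorname{ord}y$, and $x=o(y)$ if the inequality is strict. Let $\mathcal O=\{x\mid x=O(1)\}$ be the ring of bounded elements, and let $\bar x$ be the constant term of $x\in\mathcal O$. Note that $t\dot x=o(1)$ for $x\in\mathcal O$.

We use standard facts of semialgebraic geometry [BCR98]: curve selection, semialgebraic choice, analyticity off a set of lower dimension, and the Tarski–Seidenberg transfer principle. By transfer, semialgebraic functions extend to $K$ and keep their first order properties. In particular, a lower semicontinuous one attains its minimum on a nonempty, closed and bounded semialgebraic set, and does so at a point of $K_0^r$ if all parameters lie in $K_0$. An *arc* is a semialgebraic function of small real $t>0$, and is identified with its Puiseux series.

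### The geometry of the norm

**Lemma 2.1:**

(a) Let the norm be untwisted, and let $v\in K^r\setminus\{0\}$ have $H(v)$ nonsingular. There are a real orthonormal basis $\bar d_1,\dots,\bar d_r$ and positive $\lambda_i\in K$ such that

$$z'H(v)z=(1+o(1))\sum_i\lambda_i(\bar d_i'z)^2,\qquad\forall\,z\in K^r.$$

(b) Let the norm be twisted. There are arcs $v,Y,Z$, orthonormal with respect to $H=H(v(t))$, and a real $c>0$, such that

$$\kappa(t):=\tfrac12\big(Y'H\dot Z-Z'H\dot Y\big)\ge c/t.\tag{2.1}$$

**Proof:** (a) Let $d_i\in K^r$ be orthonormal eigenvectors of $H(v)$, with eigenvalues $\lambda_i$. The function $H$ is homogeneous of degree $0$, so transferring the $\epsilon$–$\delta$ form of Eq. (1.4) gives $\bar d_j'H(v)\bar d_j=(1+o(1))\lambda_j$. Hence the matrix with entries $W_{ij}=(\lambda_i/\lambda_j)^{1/2}d_i'\bar d_j$ has columns of length $1+o(1)$. Its diagonal entries are also $1+o(1)$, so $W=I+o(1)$. For $z=\sum_j\xi_j\lambda_j^{-1/2}\bar d_j$ we have $z'H(v)z=|W\xi|^2$, which proves (a).

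(b) Curve selection gives an arc $v$ on the unit sphere, with orthonormal arcs of eigenvectors $d_i$ and eigenvalues $\lambda_i>0$, such that $\bar d_1'H\bar d_1/\lambda_1$ does not tend to $1$.

For a matrix arc $S$ with $S'HS=I$, put

$$C=tS^{-1}\dot S=tS'H\dot S.$$

Any other such frame is $SR$ with $R$ an orthogonal arc, and its matrix is $R'CR+o(1)$. So the property

$$C-C'=o(1)\tag{2.2}$$

does not depend on the frame. We claim that it fails.

Take the frame with columns $\lambda_i^{-1/2}d_i$. For $i\ne j$, the entries $C_{ij}=t(\lambda_i/\lambda_j)^{1/2}d_i'\dot d_j$ and $C_{ji}$ have opposite signs. Thus Eq. (2.2) would give $C=\Gamma+o(1)$, where $\Gamma$ is diagonal with entries $-\frac12\operatorname{ord}\lambda_i$.

The vector $y=S^{-1}\bar d_1$ satisfies $t\dot y=-Cy$, so its leading term $y^0t^k$ would satisfy $ky^0=-\Gamma y^0$. If $y_i^0\ne0$, this gives $\operatorname{ord}y_i=\frac12\operatorname{ord}\lambda_i$. Since $y_i=\lambda_i^{1/2}d_i'\bar d_1$, only $i=1$ is possible. Then $\bar d_1'H\bar d_1=|y|^2=(1+o(1))\lambda_1$, a contradiction.

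Now take a frame whose first column is $v$. Since $Hv=\nabla\Psi(v)$, any other column $Y$ satisfies $\nabla\Psi(v)'Y=0$. Differentiating this relation, we get

$$t\big(Y'H\dot v-v'H\dot Y\big)=2tY'H\dot v=O(t|\dot v|)=o(1).$$

So Eq. (2.2) fails for two columns $Y,Z$ other than $v$. After interchanging them if necessary, we obtain Eq. (2.1). **Q.E.D.**

Part (b) shows that twisting requires $r\ge3$. Its proof also shows that a norm is untwisted if Eq. (2.2) holds along every arc of the unit sphere on which $H$ is nonsingular.

We use this to verify Example 1.2. For the ball (1.5), implicit differentiation gives, when $\|v\|=1$,

$$z'H(v)z=\lambda^2+c^{-1}\sum_im_i(m_i-1)v_i^{m_i-2}(z_i-\lambda v_i)^2,$$

where $c=\sum m_iv_i^{m_i}$ and $\lambda=c^{-1}\sum m_iv_i^{m_i-1}z_i$. Let $\Gamma$ be diagonal with entries $\gamma_i=-\frac12\operatorname{ord}v_i^{m_i-2}$, and substitute $z=t^\Gamma\eta$. The coordinates with $\gamma_i\ne0$ drop out of the limit of $\lambda$, and each contributes a positive multiple of $\eta_i^2$. Hence $t^\Gamma Ht^\Gamma$ tends to a positive definite matrix that commutes with $\Gamma$. The frame $S=t^\Gamma(t^\Gamma Ht^\Gamma)^{-1/2}$ then has $C=\Gamma+o(1)$, so Eq. (2.2) holds.

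Next, fix $e\in\Re^r$ with $\|e\|=1$, and define

$$D(v,d)=\Psi(v+d)-\Psi(v)-\nabla\Psi(v)'d.$$

We need an estimate of Bruna, Nagel, and Wainger [BNW88], whose short proof we recall. Let $D_k(v,d)$ be the Taylor term of degree $k$ in $d$. By analyticity, $\Psi$ is not affine on any segment. Compactness therefore gives $m\geq 2$ and $c>0$ with $\sum_{k=2}^m|D_k(v,d)|\ge c|d|^m$ for $v$ near $e$ and $d$ small. By convexity,

$$D(v,d)=\int_0^1(1-s)\,\big|\partial_s^2D(v,sd)\big|\,ds.$$

All norms on the polynomials of degree at most $m-2$ are equivalent, and the Taylor remainder is $O(|d|^{m+1})$. So $D$ is comparable to $\sum_{k=2}^m|D_k|$. Thus there is a constant $c_1$ such that, for $v$ near $e$ and for $d$ and $sd$ small,

$$c_1^{-1}|d|^m\le D(v,d)\le c_1|d|^2,\qquad D(v,sd)\le c_1\max\{s^2,|s|^m\}D(v,d).\tag{2.3}$$

For $v=e+o(1)$ in $K^r$ and real $h>0$, let

$$L(v,h)=\{d\in K^r\mid D(v,d)=O(t^h)\},\qquad L(v,0)=\mathcal O^r.$$

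By convexity and Eq. (2.3), these sets are $\mathcal O$-modules, and

$$t^{(k-h)/2}L(v,h)\subset L(v,k)\subset t^{(k-h)/m}L(v,h),\qquad0\le h<k.\tag{2.4}$$

**Lemma 2.2:** Let the norm be untwisted, let $v=e+o(1)$, and let $h>0$.

(a) $L(v+d,h)=L(v,h)$ for all $d\in L(v,h)$.

(b) $L(v,h)=t^\Gamma\mathcal O^r$ for some real diagonalizable matrix $\Gamma$ with positive eigenvalues.

(c) For any such $\Gamma$, there are a real $\epsilon>0$ and a strictly convex real polynomial $\Delta\geq 0$, of degree at most $m$ and with $\Delta(0)=0$, such that

$$t^{-h}D(v,t^\Gamma\eta)=\Delta(\eta)+O(t^\epsilon)\qquad\text{for }\eta=O(t^{-\epsilon}).\tag{2.5}$$

The same estimate holds for the first two derivatives in $\eta$. If $\pi$ ranges over the spectral projections of $\Gamma$, then

$$\Delta(\eta)=\sum_\pi\Delta(\pi\eta).\tag{2.6}$$

**Proof:** Choose a matrix $S$ with columns in $\{d\mid D(v,d)\le t^h\}$ and with $|\det S|$ maximal. By Cramer's rule this set lies in $S[-1,1]^r$, so $L(v,h)=S\mathcal O^r$.

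Since $S=O(t^{h/m})$, a Taylor polynomial of high degree approximates $t^{-h}D(v,S\eta)$ and its first two derivatives within $O(t)$, for $\eta=O(t^{-h/2m})$. This polynomial is bounded at real points, so its coefficients are bounded. Let $\Delta$ be formed from their constant terms. Then Eq. (2.5) holds with $S$ in place of $t^\Gamma$.

The polynomial $\Delta$ is convex, nonnegative, zero at $0$, and at least $1$ outside the unit cube. It is therefore coercive and, being a polynomial, strictly convex. Its degree is at most $m$ by Eq. (2.3). These conclusions carry over to any $S$ with $L(v,h)=S\mathcal O^r$, because two such matrices differ by a bounded factor with bounded inverse.

For bounded $\eta^0$, the convex function $\eta\mapsto t^{-h}D(v+S\eta^0,S\eta)$ is bounded on $\mathcal O^r$. By strict convexity of $\Delta$, it has a positive constant term when $|\eta|=1$, so it is unbounded off $\mathcal O^r$. This proves (a).

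As $\nabla\Delta$ is an injective polynomial map, $\nabla^2\Delta(\eta)$ is nonsingular for a dense set of real $\eta$. Fix such an $\eta$ and let $\tilde H=H(v+S\eta)$. Then

$$t^{-h}S'\tilde HS=\nabla^2\Delta(\eta)+o(1),$$

so $L(v,h)=\{d\mid d'\tilde Hd=O(t^h)\}$. By Lemma 2.1(a), there are commuting real symmetric matrices $\Gamma_1$ and $C_1$ with

$$L(v,h)=t^{\Gamma_1}\mathcal O^r,\qquad t^{-h}t^{\Gamma_1}\tilde Ht^{\Gamma_1}=C_1+o(1).$$

This proves (b), the eigenvalues being positive by Eq. (2.4).

Finally, repeat the last step with $S=t^\Gamma$, for any $\Gamma$ as in (b). The matrix $W=t^{-\Gamma_1}t^\Gamma$ is bounded, so $W\Gamma-\Gamma_1W=t\dot W=o(1)$. It follows that

$$\nabla^2\Delta(\eta)\,\Gamma=\bar W'C_1\bar W\Gamma=\bar W'C_1\Gamma_1\bar W$$

is symmetric. By density this holds for all $\eta$. So the mixed second derivatives of $\Delta$ between distinct eigenspaces of $\Gamma$ vanish, which gives Eq. (2.6). **Q.E.D.**

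In Example 1.3, with $e=(1,0,0)$, the equation of the unit sphere gives

$$2D(e,d)=d_1^2+(1+o(1))(d_2^2+d_3^4)^2.$$

For $h=8$ we can take $\Gamma=\operatorname{diag}(4,2,1)$, and then $2\Delta(\eta)=\eta_1^2+(\eta_2^2+\eta_3^4)^2$. This violates Eq. (2.6), so the norm is twisted.

### A formal optimal path

Assume that the norm is untwisted. Let $p$ be as in Prop. 1.1(ii), with starting point $0$. By lower semicontinuity and Puiseux expansion,

$$p(0)-\min_{\|u\|\le s}p(u)=c_0s^\alpha(1+o(1))\qquad\text{as }s\downarrow0,\tag{2.7}$$

where $c_0>0$ and $\alpha>0$ is rational. We normalize $p$ by setting

$$q(u)=-\min\Big\{1,\ \big((p(0)-p(u))^+/c_0\big)^{1/\alpha}\Big\}.$$

This function is finite, lower semicontinuous and semialgebraic, and its minimum over $\|u\|\le s$ is $-s+o(s)$.

Let $a^0\in K_0^r$ minimize $q(u)+t\Psi(u/t)$. Comparison with the scalar function $-s+s^2/(2t)$ shows that

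$$a^0=te+o(t),\qquad q(a^0)=-t+o(t),$$

for some real $e$ with $\|e\|=1$. We work in the set of formal curves

$$\mathcal A=\{a\in K^r\mid a=te+o(t)\}.$$

For $a,b\in\mathcal A$ and $h>0$, define the *level* and the *ball*

$$\ell(a,b)=\operatorname{ord}D\big(\dot a,(b-a)/t\big),\qquad B(a,h)=\{b\mid\ell(a,b)\ge h\}=a+tL(\dot a,h),$$

and put $B(a,\infty)=\{a\}$. If $b\in B(a,h)$, then $\dot b-\dot a\in L(\dot a,h)$ by Lemma 2.2(b), so $B(b,h)=B(a,h)$ by Lemma 2.2(a). Thus every point of a ball is a center, and $\ell$ is symmetric.

Fix nodes $s_i\in[0,1]$ and weights $w_i$ that integrate polynomials of degree at most $m$ exactly over $[0,1]$. We compare two formal curves by means of

$$E(b,c)=q(c)-q(b)+\sum_iw_i\nabla\Psi\big(\dot b+s_i(\dot c-\dot b)\big)'(c-b).$$

Given $a\in\mathcal A$ and $h\ge0$, choose $\Gamma$ with $L(\dot a,h)=t^\Gamma\mathcal O^r$, taking $\Gamma=0$ if $h=0$. Let $\Lambda=I+\Gamma$ have spectral decomposition $\sum_\beta\beta\pi_\beta$, and define

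$$G_a(c)=q(c)+\nabla\Psi(\dot a)'(c-a),\qquad F_{a,h}(c)=G_a(c)+\sum_\beta\frac t\beta\,D\Big(\dot a,\frac\beta t\pi_\beta(c-a)\Big).$$

These functions do not involve $\dot c$. They are semialgebraic in $c$, so they can be minimized. The next lemma shows that $E$ has a potential at each level, and that these potentials increase with the level.

**Lemma 2.3:**

(a) If $h>0$ and $b,c\in B(a,h)$, then for any choice of $\Gamma$,

$$E(b,c)=F_{a,h}(c)-F_{a,h}(b)+o(t^{1+h}).\tag{2.8}$$

Also $F_{a,h}(b)-G_a(b)$ is $O(t^{1+h})$, and it is $o(t^{1+h})$ if $\ell(a,b)>h$.

(b) Given $F_{a,h}$ with $h\ge0$, there is a real $\delta>0$ with the following property. If $k>0$ and $0<|k-h|<\delta$, then $F_{a,k}$ can be chosen so that, whenever $\ell(a,c)=k$, the difference $F_{a,k}(c)-F_{a,h}(c)$ has order exactly $1+k$ and has the sign of $k-h$.

**Proof:** (a) Let $Q(\theta)=\sum_\beta\beta^{-1}\Delta(\beta\pi_\beta\theta)$. By Eq. (2.6),

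$$\nabla Q(\theta)=\nabla\Delta(\Lambda\theta).$$

Write $b=a+t^\Lambda\theta$ and $c=a+t^\Lambda\xi$, with $\theta,\xi$ bounded. By Eq. (2.5),

$$F_{a,h}(b)=G_a(b)+t^{1+h}\big(Q(\theta)+o(1)\big).$$

If $\ell(a,b)>h$, then $\theta=o(1)$ by Eq. (2.4). This proves the second assertion.

We have $\dot b=\dot a+t^\Gamma(\Lambda\theta+o(1))$, and similarly for $c$. Hence

$$E(b,c)=G_a(c)-G_a(b)+t^{1+h}\Big(\sum_iw_i\nabla Q\big(\theta+s_i(\xi-\theta)\big)'(\xi-\theta)+o(1)\Big).$$

The sum equals $Q(\xi)-Q(\theta)$, and Eq. (2.8) follows.

(b) We first show that, for $k$ near $h$, the projections $\pi_\beta$ of level $h$ preserve $L(\dot a,k)$. This is trivial if $h=0$. If $h>0$ and $d\in L(\dot a,k)$, Eqs. (2.4)–(2.6) give

$$\sum_\beta D(\dot a,\pi_\beta d)=D(\dot a,d)+O(t^{h+\epsilon})=O(t^k).$$

The terms on the left are nonnegative, so each $\pi_\beta d$ lies in $L(\dot a,k)$.

By Lemma 2.2(b), $L(\dot a,k)$ consists of the series whose coefficient of $t^\gamma$ lies, for every $\gamma$, in the subspace $\{x\in\Re^r\mid t^\gamma x\in L(\dot a,k)\}$. These subspaces are nested and are preserved by the $\pi_\beta$. Choose a basis of each eigenspace of $\Lambda$ that is adapted to them. This yields a matrix $\tilde\Lambda$ for level $k$ that shares an eigenbasis with $\Lambda$.

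By Eq. (2.4), the difference $\tilde\beta-\beta$ of corresponding eigenvalues lies between $(k-h)/m$ and $(k-h)/2$. So for small $\delta$, each eigenspace of $\tilde\Lambda$ is contained in one of $\Lambda$.

Let $c=a+t^{\tilde\Lambda}\xi$ have level $k$, so that $\bar\xi\ne0$. Let $\xi_j$ be the components of $\bar\xi$ in the eigenspaces of $\tilde\Lambda$, and let $\tilde\Delta$ be the polynomial of level $k$. Equations (2.5) and (2.6), applied at level $k$, give

$$F_{a,k}(c)-F_{a,h}(c)=t^{1+k}\Big(\sum_j\Big[\frac{\tilde\Delta(\tilde\beta_j\xi_j)}{\tilde\beta_j}-\frac{\tilde\Delta(\beta_j\xi_j)}{\beta_j}\Big]+o(1)\Big).$$

By strict convexity, $\tilde\Delta(\beta\xi_j)/\beta$ is strictly increasing in $\beta$ when $\xi_j\ne0$. **Q.E.D.**

We now find a formal curve on which no other curve improves. The statement is in the spirit of Ekeland's variational principle.

**Lemma 2.4:** There is $\hat u\in\mathcal A\cap K_0^r$ such that $E(\hat u,c)\ge o\big(t^{1+\ell(\hat u,c)}\big)$ for all $c\in\mathcal A$, $c\ne\hat u$.

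**Proof:** Call a ball $B$ *attracting* if it has a center in $K_0^r$ and if, for every $c\in\mathcal A\setminus B$ and every real $\epsilon>0$, there is $b\in B$ with

$$E(b,c)\ge-\epsilon\,t^{1+\ell(b,c)}.$$

We must find an attracting singleton. By Lemma 2.3(a),

$$E(b,c)=F_{a,k}(c)-G_a(b)+o(t^{1+k})\qquad\text{if }\ell(a,b)>\ell(a,c)=k.\tag{2.9}$$

*Step 1: a criterion.* Suppose that $a\in\mathcal A\cap K_0^r$, $h\ge0$, and a real $\epsilon>0$ satisfy, for $c\in\mathcal A$,

$$E(a,c)\ge o\big(t^{1+\ell(a,c)}\big)\qquad\text{if }\ell(a,c)\le h,\tag{2.10}$$

$$F_{a,h}(c)\ge q(a)-t^{1+h+\epsilon}\qquad\text{if }\ell(a,c)>h.\tag{2.11}$$

Let $h^+=h+\min\{\delta,\epsilon\}$, with $\delta$ as in Lemma 2.3(b). If $k=\ell(a,c)\in(h,h^+)$, that lemma gives

$$E(a,c)=F_{a,k}(c)-q(a)+o(t^{1+k})\ge F_{a,h}(c)-q(a)+o(t^{1+k})\ge o(t^{1+k}).$$

Hence $B(a,h^+)$ is attracting.

The criterion applies to $a=a^0$ and $h=0$. Condition (2.10) is vacuous, and

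$$F_{a,0}(c)=q(c)+t\Psi(c/t+\dot a-a/t)-t\Psi(\dot a).$$

Since $\dot a-a/t=o(1)$, Eq. (2.11) follows from the definition of $a^0$. So attracting balls exist.

*Step 2: shrinking a ball.* Let $B(a,h)$ be attracting, with $a\in K_0^r$ and $h<\infty$. Choose a positive rational $k_0\in(h-\delta,h)$. Let $a^+\in K_0^r$ minimize $F_{a,h}$ over the set

$$\big\{c\mid D(\dot a,(c-a)/t)\le t^{k_0}\big\},$$

which contains $B(a,h)$.

Suppose that $k=\ell(a,a^+)<h$. By Eq. (2.9), for every real $\epsilon>0$ there is $b\in B(a,h)$ with

$$F_{a,h}(b)=G_a(b)+O(t^{1+h})\le F_{a,k}(a^+)+\epsilon t^{1+k}.$$

For small $\epsilon$, the right side is less than $F_{a,h}(a^+)$ by Lemma 2.3(b), a contradiction. So $a^+\in B(a,h)$, and Eq. (2.8) yields

$$E(a^+,b)\ge o(t^{1+h}),\qquad\forall\,b\in B(a,h).\tag{2.12}$$

If $\ell(a,c)=k<h$ and $b\in B(a,h)$, then Eq. (2.8) at level $k$ gives

$$E(a^+,c)=E(a^+,b)+E(b,c)+o(t^{1+k}).$$

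Together with Eq. (2.12) and the attracting property, this proves Eq. (2.10) for $a^+$.

To obtain Eq. (2.11), minimize $F_{a^+,h}$ over $\{c\mid D(\dot a^+,(c-a^+)/t)\le t^h\}$. By Eqs. (2.8) and (2.12), the minimum is $q(a^+)+o(t^{1+h})$, so it exceeds $q(a^+)-t^{1+h+\epsilon}$ for some real $\epsilon>0$. Step 1 now gives a strictly smaller attracting ball.

*Step 3: passing to the limit.* Take a maximal chain of attracting balls. They have a common point $a\in K_0^r$. Indeed, a chain of cosets of submodules of $K_0$, over its bounded elements, prescribes consistent initial segments of one series, and so has a common point. In $K_0^r$, one fixes the first coordinate in this way and proceeds by induction.

The balls of the chain are therefore $B(a,h_j)$, and their intersection is $B(a,h)$, where $h=\sup h_j$. Let $\ell(a,c)=k<h$, and let $\epsilon>0$ be real. By Eq. (2.9), the closed semialgebraic set

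$$\{b\mid G_a(b)\le F_{a,k}(c)+\epsilon t^{1+k}\}$$

meets every $B(a,h_j)$. A minimizer $b$ of $D(\dot a,(b-a)/t)$ over this set then lies in all of these balls, and it satisfies $E(b,c)\ge-2\epsilon t^{1+k}$. Thus $B(a,h)$ is attracting. By Step 2 and maximality, $h=\infty$. **Q.E.D.**

Write $\hat v$ for the derivative of $\hat u$. By Lemmas 2.3(a) and 2.4, $G_{\hat u}(c)\ge q(\hat u)-O(t^{1+k})$, where $k=\ell(\hat u,c)$. By Eq. (2.3), $t^k=O(|c-\hat u|^2/t^2)$. So the pair $(u,v)=(\hat u,\hat v)$ satisfies

$$q(c)\ge q(u)-\nabla\Psi(v)'(c-u)-t^{-2}|c-u|^2\qquad\text{whenever }|c-u|\le t^2.\tag{2.13}$$

Taking $c=a^0$ in the bound on $G_{\hat u}$, and using $\hat u\in\mathcal A$, we also have, for some rational $\epsilon>0$,

$$q(u)\le-t/2,\qquad|u-te|\le t,\qquad|v-e|\le t^\epsilon.\tag{2.14}$$

### From the formal path to a real one

We need two facts about differential equations. The first is a version of a theorem of Grigoriev and Singer [GrS91]. We prove it by the least degree argument that is familiar from valuation theory.

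**Lemma 2.5:** If $y\in K_0$ satisfies a nontrivial polynomial differential equation with coefficients in $\Re[t]$, then the exponents of $y$ have a common denominator.

**Proof:** We may assume that $y$ has infinitely many terms. Let $c_jt^{\beta_j}$, $j=1,2,\dots$, be its initial terms, and let $\beta=\lim\beta_j\le\infty$. Let $z$ have components $(t\,d/dt)^iy$, $0\le i\le n_0$, where $n_0$ is the order of the equation. Let $z_j$ be the sum of the terms of $z$ of order less than $\beta_j$.

Call a nonzero polynomial $P$ with coefficients in $\Re[t]$ *null* if

$$\operatorname{ord}P(z)\ge\min_{|J|\ge1}\big(\operatorname{ord}\partial^JP(z)+|J|\beta\big),$$

where $J$ ranges over multi-indices. A polynomial that vanishes at $z$ is null, and one of degree zero is not. Take a null $P$ of least degree. Its first derivatives are not null. Therefore

$$\nabla P(z)=t^\nu\big(A+O(t^\epsilon)\big)$$

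for some real $A\ne0$, rational $\nu$, and $\epsilon>0$, and $\operatorname{ord}\partial^JP(z)+(|J|-1)\beta>\nu$ for $|J|\ge2$. It follows that $\operatorname{ord}P(z)\ge\nu+\beta$.

The coefficient of $t^{\beta_j}$ in $A'z$ is $c_j\sum_iA_i\beta_j^i$, which is nonzero for large $j$. If $\beta<\infty$, Taylor's formula gives, for large $j$,

$$P(z_j)=t^\nu A'(z_j-z)+O(t^{\nu+\beta}).$$

The left side has finitely many terms, while the right side has infinitely many. So $\beta=\infty$. Taylor's formula now gives $\operatorname{ord}P(z_j)=\nu+\beta_j$ for large $j$. Thus $\beta_j$ eventually lies in the group generated by $1,\nu,\beta_1,\dots,\beta_{j-1}$, which proves the lemma. **Q.E.D.**

The second fact is due to Kuznetsov [Kuz72] and Malgrange [Mal74], and we quote it without proof.

**Lemma 2.6:** Let $\Phi$ be a real $C^\infty$ map from a neighborhood of the origin of $\Re\times\Re^d$ to $\Re^d$, and let $N$ be a positive integer. Every real formal power series solution of $\tau^N\,dz/d\tau=\Phi(\tau,z)$ with zero constant term is the Taylor series of a real $C^\infty$ solution.

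**Proof that (i) implies (ii):** Let $\hat y$ be a maximal set of components of $\hat u$ that is algebraically independent over $\Re(t)$. Then $\hat u=\psi(t,\hat y)$ for an analytic semialgebraic map $\psi$ on an open semialgebraic set $\Omega$.

The point $(t,\hat y)$ lies in no real semialgebraic set of lower dimension. We may therefore shrink $\Omega$ so that given semialgebraic functions are analytic on it, and given semialgebraic conditions that hold at $(t,\hat y)$ hold throughout it. In particular, we make $q\circ\psi$ analytic.

Differentiating the algebraic equations for $\psi$ gives $\hat v=\psi_t+\psi_y\,d\hat y/dt$. Applying Eq. (2.13) to $c=\psi(t,y)$, with $y$ near $\hat y$, we obtain

$$\nabla_y(q\circ\psi)+\psi_y'\nabla\Psi(\hat v)=0.$$

Hence $d\hat y/dt=V(t,\hat y)$, where the semialgebraic map $V$ is defined as the unique minimizer of the strictly convex function

$$z\mapsto\Psi(\psi_t+\psi_yz)+\nabla_y(q\circ\psi)'z.$$

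Shrink $\Omega$ so that $V$ is analytic, and so that $(u,v)=(\psi,\psi_t+\psi_yV)$ satisfies Eqs. (2.13) and (2.14) throughout $\Omega$.

All derivatives of $\hat y$ are algebraic over $\Re(t,\hat y)$, so Lemma 2.5 applies to each component of $\hat y$. Thus $\hat y$ and $d\hat y/dt$, which are bounded, are formal power series in $\tau=t^{1/n_1}$ for some integer $n_1$. Let $y_N$ be the truncation of $\hat y$ at degree $N$, and substitute $y=y_N+\tau^Nz$. For large $N$, openness and transfer show that $(t,y)\in\Omega$ for $|z|\le1$ and all small real $\tau>0$.

For large $N$, the map $V$ also becomes analytic at $(\tau,z)=(0,0)$. To see this, note that a component $V_i(t,\hat y)$ is a simple root of a polynomial $P(t,\hat y,\cdot)$, whose derivative there has leading term $c\tau^k$. Let $V_{iJ}$ be its truncation at a degree $J>k$, and let $N>J+k$. Then

$$\tau^{-J-k}P\big(t,\ y_N+\tau^Nz,\ V_{iJ}+\tau^J\zeta\big)$$

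is a polynomial that equals $c\zeta$ at $\tau=0$. By the implicit function theorem, its unique root with $|\zeta|\le1$ is analytic in $(\tau,z)$. By continuity of $V_i$, this root represents $V_i$ when $N$ is large.

The equation $\dot y=V(t,y)$ now has the form required in Lemma 2.6. So it has a real solution with $(t,y(t))\in\Omega$ for small $t>0$. (If $\hat y$ is empty, there is no equation to solve.) The curve $u(t)=\psi(t,y(t))$ satisfies Eqs. (2.13) and (2.14) with $v=\dot u$. In particular, it extends to a continuously differentiable curve with $u(0)=0$ and $\dot u(0)=e$.

By Eq. (2.13), the derivative of $q\circ u$ is $-\nabla\Psi(\dot u)'\dot u=-\|\dot u\|^2$. Since $q\le0$ and $q$ is lower semicontinuous, $q(u(t))\to0$. Hence $q(u(t))=-t+o(t)$.

Near the origin we have $p\ge p(0)-c_0(-q)^\alpha$, with equality where $q<0$. So Eq. (2.13) gives, for each small $t>0$,

$$p(u(t)+w)\ge p(u(t))-\mu'w-O(|w|^2),\qquad\mu=c_0\alpha\big(-q(u(t))\big)^{\alpha-1}\nabla\Psi(\dot u(t)).\tag{2.15}$$

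Therefore $\sigma(u(t))\le\|\mu\|_*$, while the derivative of $p\circ u$ is $-\mu'\dot u=-\|\mu\|_*\|\dot u\|$. After reparametrizing by the arc length $s=t+o(t)$, we obtain Eq. (1.3) for $s>0$, with $\sigma(u(s))=\|\mu\|_*$.

Finally, $p(0)-p(u(s))=c_0s^\alpha(1+o(1))$, and by Eq. (2.7), $\sigma(0)=\lim_{s\downarrow0}c_0s^{\alpha-1}$. So Eq. (1.3) also holds at $s=0$. **Q.E.D.**

A constant curve at a local minimum is a steepest descent curve. Hence (ii) implies both (iii) and (iv).

**Proof of Prop. 1.2:** Parts (b) and (c) were just shown. The limit of $\|\mu(s)\|_*=c_0\alpha s^{\alpha-1}(1+o(1))$ is $\sigma(0)$ in each of the cases $\alpha<1$, $\alpha=1$, and $\alpha>1$.

Let $x$ be optimal for $u=u(s)$. For $j\in I$, increasing $u_j$ keeps $x$ feasible, and so does decreasing it slightly if the constraint is slack. So Eq. (2.15) implies Eq. (1.2). Any $z\in X$ is feasible for the perturbation $u+g(z)-g(x)$. Hence, for $z\in X$ near $x$,

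$$f(z)\ge f(x)-\mu'\big(g(z)-g(x)\big)-O(|z-x|^2),$$

which implies Eq. (1.1). Thus $\mu(s)$ is a Lagrange multiplier at $x$.

For minimality we use the argument behind the projection formula of [BDLS07]. Consider the semialgebraic set of $\omega\in\Omega$ for which some optimal solution of $(P_{\psi(\omega)})$ has a multiplier $\nu$ that violates

$$\nabla(p\circ\psi)(\omega)=-\psi_\omega'\nu.\tag{2.16}$$

If this set had interior, we could select such solutions $x(\omega)$ smoothly on an open subset. Fix a point of that subset and a corresponding $\nu$. The range of the derivative of $x(\cdot)$ lies in the tangent cone, so by Eq. (1.1), $f(x(\cdot))+\nu'g(x(\cdot))$ is stationary at the point. The function $\nu'\big(g(x(\cdot))-\psi(\cdot)\big)$ is nonpositive and vanishes at the point, so it is stationary too. Subtraction gives Eq. (2.16), a contradiction.

We may therefore remove the closure of this set from $\Omega$ before constructing the path. Every multiplier $\nu$ then satisfies $\nu'\dot u(s)=\sigma(u(s))$, so $\|\nu\|_*\ge\|\mu(s)\|_*$. Since the norm is differentiable at $\dot u(s)$, equality forces $\nu=\mu(s)$. **Q.E.D.**

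### Twisted norms

It remains to show that (iii) and (iv) fail for every twisted norm. We construct a thin horn around which descent curves must rotate. We then give it a seam that they can neither cross nor follow.

Take $v,Y,Z,\kappa$ from Lemma 2.1(b), and note that $\|v\|=1$. Let $M$ be a large integer. By truncating a Puiseux series, choose an arc $a$ with $a(0)=0$ and $\dot a=v+O(t^{2M})$. For $0<t\le T$ and $0\le\theta\le2\pi$, put

$$U(t,\theta)=a(t)+w(t,\theta),\qquad w=t^M(Y\cos\theta+Z\sin\theta).$$

Let $\Sigma$ be the image of $U$ together with the origin. It is compact and semialgebraic.

We have $\nabla\Psi(v)'w=0$, and $U_t\to v(0)$ uniformly as $t\downarrow0$. So for small $T$,

$$\nabla\Psi(v(t))'\big(U(t,\theta)-U(t_1,\theta_1)\big)\ge\tfrac12(t-t_1),\qquad t_1\le t.\tag{2.17}$$

Hence $\Sigma\setminus\{0\}$ is a smooth embedded cylinder, with coordinates $t$ and $\theta$ modulo $2\pi$. By orthonormality,

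$$w_\theta'Hw_\theta=t^{2M},\qquad w_\theta'Hw_t=t^{2M}(-\kappa+A_\theta),\tag{2.18}$$

where $A(t,\theta)$ is a combination of $\sin2\theta$ and $\cos2\theta$ whose coefficients are arcs independent of $M$. The term $A_\theta$ can be cancelled by a function on the cylinder, but the mean value $-\kappa$ cannot.

Let

$$\chi(\theta)=2\sin\tfrac\theta2-\sin^2\tfrac\theta2,\qquad\rho(\theta)=1+\chi_\theta=1+\big(1-\sin\tfrac\theta2\big)\cos\tfrac\theta2.$$

Then $\chi(0)=\chi(2\pi)=0$, and $\rho$ is positive on $[0,2\pi)$ with a simple zero at $2\pi$. Define $p(0)=0$, $p=\infty$ off $\Sigma$, and

$$p(U(t,\theta))=\phi(t,\theta):=-t-t^{2M}\big(A(t,\theta)+\tilde\kappa(t)\chi(\theta)\big),$$

where the arc $\tilde\kappa$ will be chosen shortly. The function $p$ is semialgebraic. It is smooth on the cylinder except along the *seam* $\theta=0$.

The rate of descent in the direction $z=U_t+\omega U_\theta$ is $R(\omega)=-(\phi_t+\omega\phi_\theta)/\|z\|$. Its derivative with respect to $\omega$ has the sign of

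$$J(t,\theta,\omega)=-\phi_\theta+(\phi_t+\omega\phi_\theta)\,\frac{\nabla\Psi(z)'w_\theta}{\|z\|^2}.$$

Write $[t^k]$ for a function that, together with its $\theta$-derivative, is bounded by $t^{k-c}$ for small $t$, where $c$ does not depend on $M$. If $\omega$ and $\tilde\kappa$ are $[1]$, then expanding $\nabla\Psi$ at $v$ and using Eq. (2.18), we find

$$J=t^{2M}\big(\kappa+\tilde\kappa\chi_\theta-\omega+[t^M]\big).$$

The value $J(t,2\pi,0)$ depends on $\tilde\kappa$ only through the summand $-t^{2M}\tilde\kappa$. So there is an arc $\tilde\kappa=\kappa+[t^M]$ for which $J(t,2\pi,0)=0$ exactly. We make this choice.

Now set $\omega=\lambda\kappa\rho(\theta)$, with $\lambda\in[0,2]$. Then

$$J=t^{2M}\big((1-\lambda)\kappa\rho+[t^M]\big).$$

The error term vanishes at $\theta=2\pi$, so it is bounded by $t^{M-c}(2\pi-\theta)$. For large $M$, this is $o(\kappa\rho)$ uniformly in $\theta$. Thus, for small $T$ and $0\le\theta<2\pi$, we have $J>0$ when $\lambda\le\frac12$, and $J<0$ when $\lambda=2$. This has two consequences for $0<t<T$.

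1. Off the seam, $R$ has a critical point with $\frac12<\lambda<2$, and $R>0$ there. By strict convexity of the norm, this point gives the unique direction of steepest descent. In that direction $t$ increases, and

$$\tfrac12\kappa(t)\rho(\theta)\le\frac{d\theta}{dt}\le2\kappa(t)\rho(\theta).\tag{2.19}$$

2. On the seam, $J(t,0,0)>0$. So the slope is strictly greater than the rate of descent along the seam.

Suppose that $u(\cdot)$ is a steepest descent curve from $0$. It stays in $\Sigma$, and after shortening it we may assume that $t<T$ along it. Since $\sigma(0)=1$, and $p<0$ elsewhere on $\Sigma$, we have $u(s)\ne0$ for $s>0$. At almost every time spent on the seam, the velocity is tangent to the seam. By the second consequence, these times form a set of measure zero.

Lift $\theta$ to a continuous real function along the curve, and extend $\rho$ periodically. Both coordinates are locally Lipschitz for $s>0$. By the first consequence, both are strictly increasing, and Eq. (2.19) holds almost everywhere.

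Choose a time at which $\theta=\theta_1\in(0,2\pi)$, and follow the curve backward. The integral $\int_0^{\theta_1}d\theta/\rho$ is finite, while $\int_0\kappa\,dt=\infty$ by Eq. (2.1). So the left inequality in Eq. (2.19) shows that the curve passes through $\theta=0$ at some $t_0>0$. It arrives there from negative values of $\theta$. But $\int_{-\epsilon}^0d\theta/\rho=\infty$, while $\kappa$ is integrable near $t_0$. This contradicts the right inequality. Hence $p$ has no steepest descent curve from $0$.

To refute (iii), take

$$X=\{(z,p(z))\mid z\in\Sigma\},\qquad f(z,\zeta)=\zeta,\qquad g(z,\zeta)=z,\qquad I=\emptyset.$$

The perturbation function is $p$. The cone $T_X(0)$ is the ray through $(v(0),-1)$, and the multipliers at $0$ are the vectors with $\mu'v(0)\ge1$. Their least dual norm is $1=\sigma(0)$, as stated in Example 1.3.

To refute (iv), note that $p$ is Lipschitz on $\Sigma$, with some constant $L_0>0$. This follows from Eq. (2.17), the boundedness of $\phi_t$ and $U_t$, the estimate $\phi_\theta=[t^{2M}]$, and the fact that $|w(t,\theta)-w(t,\theta_1)|$ is at least a constant times $t^M$ times the angular distance. Put

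$$\tilde p(u)=\min_{z\in\Sigma}\big\{p(z)+2L_0\|u-z\|\big\}.$$

This function is Lipschitz and semialgebraic. It equals $p$ on $\Sigma$, has slope $2L_0$ off $\Sigma$, and satisfies $\tilde p(u)\ge p(z)-L_0\|u-z\|$ for all $z\in\Sigma$.

A steepest descent curve that left $\Sigma$ would descend at the rate $2L_0$ from its point of departure, contrary to the last inequality. One that started at $0$ and stayed in $\Sigma$ would be a steepest descent curve for $p$. So $\tilde p$ has no steepest descent curve from $0$, and the proof of Prop. 1.1 is complete. **Q.E.D.**

## 3. REFERENCES

[AGS08] Ambrosio, L., Gigli, N., and Savaré, G., 2008. Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd Edition, Birkhäuser, Basel.

[BCR98] Bochnak, J., Coste, M., and Roy, M.-F., 1998. Real Algebraic Geometry, Springer-Verlag, Berlin.

[BDLS07] Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M., 2007. "Clarke Subgradients of Stratifiable Functions," SIAM J. Optimization, Vol. 18, pp. 556-572.

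[BNW88] Bruna, J., Nagel, A., and Wainger, S., 1988. "Convex Hypersurfaces and Fourier Transforms," Annals of Math., Vol. 127, pp. 333-365.

[BeO02] Bertsekas, D. P., and Ozdaglar, A. E., 2002. "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization," J. Opt. Theory Appl., Vol. 114, pp. 287-343.

[Ber04] Bertsekas, D. P., 2004. "Lagrange Multipliers with Optimal Sensitivity Properties in Constrained Optimization," Report LIDS 2632, MIT.

[DIL15] Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., 2015. "Curves of Descent," SIAM J. Control Optim., Vol. 53, pp. 114-138. Numbering as in arXiv:1212.1231.

[DMT80] De Giorgi, E., Marino, A., and Tosques, M., 1980. "Problemi di Evoluzione in Spazi Metrici e Curve di Massima Pendenza," Atti Accad. Naz. Lincei Rend., Vol. 68, pp. 180-187.

[DaS23] Daniilidis, A., and Salas, D., 2023. "Steepest Geometric Descent for Regularized Quasiconvex Functions," arXiv:2310.01364.

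[GrS11] Grandjean, V., and Sanz, F., 2011. "On Restricted Analytic Gradients on Analytic Isolated Surface Singularities," arXiv:1105.3888.

[GrS91] Grigoriev, D. Yu., and Singer, M. F., 1991. "Solving Ordinary Differential Equations in Terms of Series with Real Exponents," Trans. Amer. Math. Soc., Vol. 327, pp. 329-351.

[Gra12] Grandjean, V., 2012. "Gradient Trajectories for Plane Singular Metrics I: Oscillating Trajectories," arXiv:1205.6749.

[HBD21] Hauswirth, A., Bolognani, S., and Dörfler, F., 2021. "Projected Dynamical Systems on Irregular, Non-Euclidean Domains for Nonlinear Optimization," SIAM J. Control Optim., Vol. 59, pp. 635-668.

[Kuz72] Kuznetsov, A. N., 1972. "Differentiable Solutions to Degenerate Systems of Ordinary Equations," Functional Anal. Appl., Vol. 6, pp. 119-127.

[Mal74] Malgrange, B., 1974. "Sur les Points Singuliers des Équations Différentielles," L'Enseignement Math., Vol. 20, pp. 147-176.

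[Mou97] Moussu, R., 1997. "Sur la Dynamique des Gradients. Existence de Variétés Invariantes," Math. Annalen, Vol. 307, pp. 445-460.
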